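# Heavy-tailed Linear Bandit with Volatility Clustering: $\sqrt T$ Regret without Moment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandits with heavy-tailed errors are motivated by financial data and analyzed under a bound on the $(1+\delta)$-th moment of the error. Under that assumption, worst-case regret of order $T^{\frac1{1+\delta}}$ is unavoidable. Financial data have a second well-known feature: large errors tend to follow large errors. We show that this volatility clustering removes the cost of heavy tails. We model the error as an unobserved volatility times an innovation. The law of the innovation is unknown, may be skewed, may depend on the arm and the context, and need have no moment beyond its mean. We propose a polynomial-time algorithm with no tuning parameter, based on a Huber loss with signed weights. Under GARCH, stochastic or persistent adversarial volatility, its regret is $O(K\sqrt{dT\log (KT)})$ for every distribution of bounded contexts, where $K$ is the number of arms and $d$ is the dimension. Under the margin assumptions of Kang and Kim [2023], a forced-sampling version has regret $O(\log^3T)$, in place of $T^{\frac{1-\delta}{1+\delta}}$. We also prove lower bounds. They show that our dependence on $d$, $T$ and the strength of clustering is optimal up to logarithms for large $T$, and that both heavy-tailed rates return when the volatility is constant.

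## 1 INTRODUCTION

In a linear contextual bandit, an agent sees a context, pulls one of $K$ arms, and receives a reward whose mean is linear in the context. With light-tailed errors, the optimal regret over $T$ rounds is of order $\sqrt T$. If the errors have only a bounded moment of order $1+\delta<2$, it is of order $T^{\frac1{1+\delta}}$, which is almost linear for small $\delta$ [Bubeck et al., 2013, Shao et al., 2018]. The reason is that the mean of an arm can be moved by an outcome too rare to have been observed.

Kang and Kim [2023] attain this rate with Huber regression, and name finance and insurance as the intended applications. In finance, however, heavy tails come together with volatility clustering [Mandelbrot, 1963, Cont, 2001]. The standard models write the error as $\sigma_t\eta_t$, where the volatility $\sigma_t$ is persistent and $\eta_t$ is a fresh innovation [Engle, 1982, Bollerslev, 1986]. This looks like a harder problem, since $\sigma_t$ is hidden and the conditional moments may be unbounded. We show that it is an easier one.

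To see why, consider one arm with mean $\mu$, whose innovation has distribution function $F$. At volatility $\sigma$, the reward falls below $b$ with probability $F((b-\mu)/\sigma)$. This probability depends on $\sigma$ for every $b$ except $b=\mu$. Hence the distribution functions of the reward in calm and in stormy periods *cross at the mean*. A crossing point can be estimated at rate $n^{-1/2}$ from the bulk of the data, whatever the tails are. We do not need to know $F(0)$ or to estimate $\sigma_t$. It is enough to classify each round by the size of the previous reward.

This idea gives regret $\tilde O(K\sqrt{dT})$, and polylogarithmic regret under a margin condition. It needs no symmetry and no knowledge of the tails, the volatility model or the horizon. The gain is due to clustering alone. For two arms and a class of volatility processes with lag-one autocovariance $\rho$, the optimal regret for large $T$ is $\sqrt{dT}/\rho$ up to logarithms, while at $\rho=0$ the heavy-tailed lower bound holds.

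Section 2 states the model, and Section 3 reviews earlier work. Section 4 collects tools and assumptions. Section 5 presents the estimator, the algorithm and the regret bounds. Section 6 proves the lower bounds.

## 2 PROBLEM FORMULATION

At time $t$ the agent observes a context $X_t\in\mathbb R^d$, pulls an arm $a(t)\in[K]$ with $K\ge2$, and receives

$$y_t=X_t^T\beta_{a(t)}+\epsilon_t,\qquad \epsilon_t=\sigma_t\eta_t. \tag{1}$$

Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_{t-1}$ determines the first $t-1$ rounds and the volatility $\sigma_t>0$. The agent never observes $\sigma_t$. The context $X_t$ has an unknown law $P_{\mathcal X}$ and is independent of $\mathcal F_{t-1}$. The agent uses fresh randomness in each round.

Given $\mathcal F_{t-1}$, $X_t=x$ and $a(t)=i$, the innovation $\eta_t$ has mean zero, density $f_{i,x}$ and distribution function $F_{i,x}$. These are unknown and may depend on $(i,x)$ in any measurable way. In particular, each arm and context may have its own scale, skewness and tail index. The regret is

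$$R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_{j\in[K]}X_t^T\beta_j-X_t^T\beta_{a(t)}.$$

**Notations** We write $\|v\|_A=\sqrt{v^TAv}$, and $A\preceq B$ if $B-A$ is positive semi-definite. The symbol $\mathbb E_X$ integrates over a fresh context with everything else held fixed. A policy $\pi$ pulls arm $i$ at context $x$ with probability $\pi(i|x)$. The letters $C,c$ denote positive constants that may change from line to line. They are universal unless stated otherwise. Throughout, $T\ge2$.

## 3 RELATED WORK

Most earlier work assumes that the conditional $(1+\delta)$-th moment of the error is at most a known $\nu_\delta$. Bubeck et al. [2013] introduced truncation and median-of-means estimators for bandits without contexts, and proved the $T^{\frac1{1+\delta}}$ lower bound by hiding a rare outlier. Medina and Yang [2016] carried these estimators to linear bandits. Shao et al. [2018] reached the optimal exponent, and Xue et al. [2020] and Tajdini et al. [2025] improved the dependence on $d$.

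Kang and Kim [2023] study our reward model with stochastic contexts under the moment assumption. They combine adaptive Huber regression [Sun et al., 2020] with the forced sampling of Goldenshluger and Zeevi [2013] and Bastani and Bayati [2020]. Their regret is $\tilde O(T^{\frac1{1+\delta}})$ under Assumption 4 below, and $\tilde O(T^{\frac{1-\delta}{1+\delta}})$ if Assumption 5 is added. They suggest removing the need to know $\nu_\delta$ and $\delta$. Over the whole moment class, this has a cost even without contexts [Genalti et al., 2024, Genalti and Metelli, 2026].

Table 1: Order of regret in $T$, up to logarithmic factors.

| Algorithm | Errors | Regret | With margin |
|---|---|---|---|
| Xue et al. [2020] | known moment bound | $T^{\frac1{1+\delta}}$ | |
| Kang and Kim [2023] | known moment bound | $T^{\frac1{1+\delta}}$ | $T^{\frac{1-\delta}{1+\delta}}$ |
| Zhong et al. [2021] | symmetric | $\sqrt T$ | |
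| This paper | clustered volatility | $\sqrt T$ | $1$ |

Zhong et al. [2021] avoid the moment barrier for symmetric errors, whose center is a known quantile. In our model the mean is an unknown quantile that changes with the context. Huang et al. [2023] allow time-varying conditional moments and weight the observations by them. Their bound is still of order $T^{\frac1{1+\delta}}$ when these moments vary between two positive constants.

The identification principle we use has precedents in econometrics. Christoffersen and Diebold [2006] observed that volatility dynamics make the sign of a return predictable when its mean is not zero. Newey and Steigerwald [1997] showed, for parametric volatility models, that a location parameter for the innovation restores the consistency of non-Gaussian quasi-likelihood. Rigobon [2003] identifies simultaneous equations through changes of variance. Our estimating equation resembles instrumental quantile regression [Chernozhukov and Hansen, 2005], where the quantile level is known. Our contributions are a finite-sample estimator that needs no volatility model and allows context-dependent innovations, the regret bounds, and the lower bounds.

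## 4 PRELIMINARIES

The loss of Huber [1964] is $l_\tau(r)=r^2/2$ for $|r|\le\tau$ and $l_\tau(r)=\tau|r|-\tau^2/2$ otherwise. Adaptive Huber regression lets $\tau$ grow with the sample size. We let it tend to zero, so that the score becomes a smoothed sign. With $U$ uniform on $[-1,1]$,

$$\psi(r):=\frac{l_\tau'(r)}{2\tau}=\mathbb P(r+\tau U\ge0)-\frac12. \tag{2}$$

Besides the Azuma–Hoeffding inequality, we use two concentration results.

**Theorem 1** (from Theorem 1.1 of Tropp [2012]). *Let $B_k$ be finitely many independent random $d\times d$ matrices with $0\preceq B_k\preceq I/J$ and $\sum_k\mathbb EB_k=I$. Then $I/2\preceq\sum_kB_k\preceq2I$ with probability at least $1-2de^{-J/8}$.*

**Theorem 2** (Freedman [1975]). *Consider martingale differences bounded in absolute value by $M$, whose conditional variances sum to at most $v$. Their sum exceeds $\sqrt{2v\ell}+2M\ell/3$ with probability at most $e^{-\ell}$.*

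We make the following assumptions. The agent knows none of the quantities in Assumptions 2 and 3.

**Assumption 1.** *$\|X_t\|_2\le1$ and $\|\beta_i\|_2\le1$ for all $t$ and $i$.*

**Assumption 2.** *There are a constant $f_+$ and a positive nonincreasing function $f_-$ such that $f_-(|z|)\le f_{i,x}(z)\le f_+$ for all $i,x,z$.*

Assumption 2 places no upper bound on the tails beyond $f_+$. It covers centered Student, skewed Student and stable laws with tail index above one.

**Assumption 3** (Volatility clustering). *One of the following holds.*

*(a) GARCH. The value $\sigma_1$ is a constant and $\sigma_{t+1}^2=\omega+\alpha_1\epsilon_t^2+\alpha_2\sigma_t^2$, with $\omega,\alpha_1>0$ and $\alpha_2\ge0$. For some $\zeta\in(0,1]$ and $\vartheta\in(0,1)$, we have $\int(\alpha_1z^2+\alpha_2)^\zeta f_{i,x}(z)\,dz\le\vartheta^2$ for all $i,x$.*

*(b) Stochastic volatility. The sequence $(\sigma_t)$ is $\mathcal F_0$-measurable, stationary and ergodic, with $\mathbb E[1/\sigma_1]<\infty$. The variables $\sigma_1,\sigma_2$ are not independent, and*

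$$\mathbb P(\sigma_1\le v,\ \sigma_2\le z)\ge\mathbb P(\sigma_1\le v)\,\mathbb P(\sigma_2\le z)\quad\text{for all }v,z. \tag{3}$$

*(c) Persistent volatility. An adaptive adversary chooses $\sigma_t$ in a fixed compact subinterval of $(0,\infty)$. There are $v_0>0$ and a deterministic sequence $\varepsilon_n\to0$ such that, over rounds $n,\dots,2n-1$, the empirical variance of $\sigma_t$ is at least $v_0-\varepsilon_n$ and the average of $|\sigma_t-\sigma_{t-1}|$ is at most $\varepsilon_n$.*

For a single innovation law, the integral condition in (a) is equivalent to $\mathbb E\log(\alpha_1\eta^2+\alpha_2)<0$, the stationarity condition of Nelson [1990]. Condition (3) is positive quadrant dependence [Lehmann, 1966]. Case (b) includes every stationary ergodic Gaussian log-volatility with positive lag-one correlation, even with long memory. By the *volatility model* we mean the constants in (a), the law of $(\sigma_t)$ in (b), or the interval, $v_0$ and $(\varepsilon_n)$ in (c).

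## 5 PROPOSED ESTIMATOR AND ALGORITHM

Epoch $m\ge1$ is $I_m=\{n_m,\dots,2n_m-1\}$, where $n_m=2^m$. Let $L_m=\log(2Kn_m)$. An overline denotes an average over $t\in I_m$. We label a round *calm* or *stormy* according to the previous reward, and define weights by

$$c_t=\mathbb 1\{|y_{t-1}|\le2\},\qquad s_t=\mathbb 1\{|y_{t-1}|>5\},\qquad w_t=\bar s\,c_t-\bar c\,s_t.$$

Thus $|w_t|\le1$ and $\sum_{t\in I_m}w_t=0$. Let $S_{i,m}$ be the set of rounds in $I_m$ where arm $i$ is pulled. We estimate $\beta_i$ by gradient descent on the signed Huber loss $\frac1{2\tau}\sum_{t\in S_{i,m}}w_t\,l_\tau(y_t-X_t^Tb)$, with $\tau=n_m^{-2}$. Its gradient is

$$\Psi_{i,m}(b)=\sum_{t\in S_{i,m}}w_tX_t\,\psi(X_t^Tb-y_t).$$

The loss is not convex, so we analyze the iterates directly.

The policy $\pi_m$ stays fixed during epoch $m$. Calm and stormy rounds therefore see the same distribution of contexts and arms, which makes the unknown values $F_{i,x}(0)$ cancel. Let $\hat a(x)$ maximize $x^T\hat\beta_{i,m-1}$ over $i$. We use one of two sampling rules.

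* **Inverse gap (IG)** [Abe and Long, 1999, Foster and Rakhlin, 2020]. Let $\Gamma_m=\hat\kappa_{m-1}\sqrt{n_m/(dL_m)}$. Pull each arm $i\ne\hat a(x)$ with probability $1/\big(K+\Gamma_m\,x^T(\hat\beta_{\hat a(x),m-1}-\hat\beta_{i,m-1})\big)$, and pull $\hat a(x)$ otherwise.
* **Forced sampling (FS).** With probability $q_m=\min\{1,L_m^2/(\hat\kappa_{m-1}^2n_m)\}$ pull a uniformly random arm. Otherwise pull $\hat a(x)$.

**Algorithm 1** Signed Huber bandit

1. Pull any arm at $t=1$. Set $\hat\kappa_0=1$ and $\hat\beta_{i,0}=0$ for all $i$.
2. For $m=1,2,\dots$, with $n=n_m$:
   * Play $\pi_m$ during $I_m$, and then compute the weights $w_t$.
   * Set $\hat\kappa_m=\big|\,\overline{w_t\mathbb 1\{|y_t|\le2\}}\,\big|+2\sqrt{L_m/n}$.
   * For each arm $i$, set $V=32dL_mI+\sum_{t\in S_{i,m}}X_tX_t^T$. Let $\Pi$ be the projection onto the Euclidean unit ball in the norm $\|\cdot\|_V$. Starting from $b_0=0$, iterate
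   $$b_{k+1}=\Pi\Big(b_k-\frac1{2n}V^{-1}\Psi_{i,m}(b_k)\Big),$$
   and set $\hat\beta_{i,m}=b_{n^2}$.

The algorithm has no inputs and runs in time polynomial in $d$, $K$ and $T$. Our main result needs no eigenvalue or gap condition.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and run Algorithm 1 with rule IG. For every $\phi\in(0,1)$, with probability at least $1-\phi$,*

$$R(T)\le C_1K\sqrt{dT\log(KT)}+N_\phi\qquad\text{for all }T.$$

*Here $C_1$ depends only on $f_-$, $f_+$ and the volatility model. The constant $N_\phi$ depends only on these and on $\phi$.*

We first bound the regret along an arbitrary volatility path, in terms of how well the labels separate calm from stormy rounds. We then verify the separation under Assumption 3. For epoch $m$, define

$$G_{i,x}(u)=\overline{w_t\,F_{i,x}(u/\sigma_t)}.$$

Since the weights sum to zero, $G_{i,x}(0)=0$. This is the crossing described in Section 1.

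**Definition 1.** Let $\kappa>0$ and $\chi\ge1$. Epoch $m$ is *$(\kappa,\chi)$-clustered* if $\kappa\le G_{i,x}(u)/u\le\chi\kappa$ for all $i$, almost all $x$, and all $0<|u|\le3$.

This forces $\kappa\le1$, because $|G_{i,x}|\le1$. Let $N$ be the length of the last epoch that is not $(\kappa,\chi)$-clustered. We set $N=0$ if there is no such epoch and $N=\infty$ if there are infinitely many. Let $\Sigma_{i,m}=\mathbb E_X[\pi_m(i|X)XX^T]$.

**Lemma 1** (Estimator bound). *Under Assumption 1 and either sampling rule, there is an event $\mathcal E_m$ of probability at least $1-n_m^{-2}$ on which the following holds. If epoch $m$ is $(\kappa,\chi)$-clustered and $n_m\ge\max\{\chi,L_m/\kappa^2\}$, then*

$$4\kappa\le\hat\kappa_m\le8\chi\kappa,\qquad \|\hat\beta_{i,m}-\beta_i\|_{\Sigma_{i,m}}^2\le\frac{CdL_m}{\kappa^2n_m}\quad\text{for all }i.$$

*Proof.* Write $n=n_m$, $L=L_m$ and $J=32dL$. Condition on $\mathcal F_{n-1}$, fix an arm $i$, and let $W=JI+n\Sigma_{i,m}$.

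*Step 1: concentration.* Split $JI$ into $\lceil J\rceil$ equal deterministic summands, and multiply every summand of $V$ by $W^{-1/2}$ on both sides. Theorem 1 gives

$$W/2\preceq V\preceq2W \tag{4}$$

except with probability $2de^{-4dL}\le e^{-2L}$.

Let $Z_t(b)=\mathbb 1\{a(t)=i\}X_t\psi(X_t^Tb-y_t)$, and put

$$M^c(b)=\sum_{t\in I_m}c_t\big(Z_t(b)-\mathbb E[Z_t(b)\mid\mathcal F_{t-1}]\big).$$

Define $M^s(b)$ in the same way with $s_t$. Both labels are $\mathcal F_{t-1}$-measurable. If $\|z\|_W=1$, then $z^TM^c(b)$ is a sum of martingale differences bounded by $J^{-1/2}$, with total conditional variance at most $1/4$.

Apply Theorem 2 with $z$ in a $1/2$-net of the $W$-unit sphere and $b$ in an $n^{-3}$-net of the Euclidean unit ball. There are at most $(15n^3)^d$ pairs, so $\ell=CdL$ suffices for a union bound. Since $\psi$ is $n^2/2$-Lipschitz, moving $b$ to the net changes $M^c(b)$ by at most $1$ in Euclidean norm. The same holds for $M^s$. Hence, except with probability $e^{-2L}$,

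$$\sup_{\|b\|_2\le1}\ \max\big\{\|M^c(b)\|_{W^{-1}},\ \|M^s(b)\|_{W^{-1}}\big\}\le C\sqrt J. \tag{5}$$

Applying Azuma–Hoeffding to the two labels separately also gives, except with probability $e^{-2L}$,

$$\Big|\,\overline{w_t\big(\mathbb 1\{|y_t|\le2\}-\mathbb P(|y_t|\le2\mid\mathcal F_{t-1})\big)}\,\Big|\le2\sqrt{L/n}. \tag{6}$$

Let $\mathcal E_m$ be the event that (6) holds and that (4) and (5) hold for every arm. It fails with probability at most $(2K+1)e^{-2L}\le n^{-2}$.

*Step 2: the bound on $\hat\kappa_m$.* With $\mu_j=X^T\beta_j\in[-1,1]$,

$$\overline{w_t\,\mathbb P(|y_t|\le2\mid\mathcal F_{t-1})}=\mathbb E_X\sum_j\pi_m(j|X)\big[G_{j,X}(2-\mu_j)-G_{j,X}(-2-\mu_j)\big]\in[4\kappa,4\chi\kappa].$$

Together with (6) and $\sqrt{L/n}\le\kappa$, this proves the first claim.

*Step 3: the gradient.* Let $\|b\|_2\le1$ and $u=X^T(b-\beta_i)+\tau U$, so that $0<|u|\le3$ almost surely. By (2) and $\sum_tw_t=0$,

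$$\Psi_{i,m}(b)=n\,\mathbb E_{X,U}\big[\pi_m(i|X)\,X\,G_{i,X}(u)\big]+\bar sM^c(b)-\bar cM^s(b).$$

Write $G_{i,X}(u)=\theta u$, where $\theta\in[\kappa,\chi\kappa]$. Then $\Psi_{i,m}(b)=A(b)(b-\beta_i)+E(b)$, with

$$A(b)=\kappa JI+n\,\mathbb E_{X,U}[\pi_m(i|X)\,\theta\,XX^T],$$

$$E(b)=\bar sM^c(b)-\bar cM^s(b)+n\tau\,\mathbb E_{X,U}[\pi_m(i|X)\,\theta\,UX]-\kappa J(b-\beta_i).$$

The matrix $A(b)$ is symmetric and $\kappa W\preceq A(b)\preceq\chi\kappa W$. In the norm $\|\cdot\|_{W^{-1}}$, the last two terms of $E(b)$ are at most $n\tau\chi\kappa\le1$ and $2\sqrt J$. So (4) and (5) give $\|E(b)\|_{V^{-1}}\le C\sqrt J$.

*Step 4: contraction.* By (4), the eigenvalues of $\frac1{2n}V^{-1/2}A(b)V^{-1/2}$ lie in $[\kappa/(4n),1]$. The projection does not increase the $V$-distance to $\beta_i$. Therefore

$$\|b_{k+1}-\beta_i\|_V\le\Big(1-\frac\kappa{4n}\Big)\|b_k-\beta_i\|_V+\frac{C\sqrt J}{n}.$$

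Initially $\|\beta_i\|_V\le\sqrt{n+J}\le n\sqrt J$. After $n^2$ steps, the distance is at most $e^{-n\kappa/4}n\sqrt J+C\sqrt J/\kappa\le C\sqrt J/\kappa$. The second claim follows from $n\Sigma_{i,m}\preceq2V$. □

The next lemma converts estimation error into regret. It adapts the argument of Simchi-Levi and Xu [2022] to a sequence $\Gamma_m$ that depends on the data and need not increase. Let $\mathrm{Reg}(\pi)$ be the expected regret of one round of $\pi$, and let $e_m^2=\sum_i\|\hat\beta_{i,m}-\beta_i\|^2_{\Sigma_{i,m}}$.

**Lemma 2.** *Under rule IG there are numbers $B_m\in[0,2]$ such that*

$$\mathrm{Reg}(\pi_m)\le\frac43\Big(\frac K{\Gamma_m}+2B_m\Big),\qquad B_{m+1}\le\frac{B_m}4+\frac K{\Gamma_m}+3\Gamma_me_m^2.$$

*Proof.* Let $\widehat{\mathrm{Reg}}_m(\pi)$ be the regret of $\pi$ computed as if the $\hat\beta_{i,m-1}$ were the true parameters. Put

$$\mathrm{Err}_m(\pi)=\mathbb E_X\sum_i\pi(i|X)\,|X^T(\hat\beta_{i,m-1}-\beta_i)|,\qquad B_m=\sup_\pi\Big\{\mathrm{Err}_m(\pi)-\frac14\mathrm{Reg}(\pi)\Big\}.$$

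Let $\pi^*$ be an optimal policy and $\hat\pi$ the greedy policy. We have $B_m\le2$, and $\pi^*$ shows that $B_m\ge0$. For every $\pi$,

$$\mathrm{Reg}(\pi)\le\widehat{\mathrm{Reg}}_m(\pi)+\mathrm{Err}_m(\pi)+\mathrm{Err}_m(\pi^*)\le\widehat{\mathrm{Reg}}_m(\pi)+\tfrac14\mathrm{Reg}(\pi)+2B_m.$$

Since $\widehat{\mathrm{Reg}}_m(\pi_m)\le K/\Gamma_m$, the first claim follows. In the other direction,

$$\widehat{\mathrm{Reg}}_m(\pi)\le\mathrm{Reg}(\pi)-\mathrm{Reg}(\hat\pi)+\mathrm{Err}_m(\pi)+\mathrm{Err}_m(\hat\pi)\le\tfrac54\mathrm{Reg}(\pi)+2B_m.$$

For every arm, $1/\pi_m(i|x)$ is at most $K$ plus $\Gamma_m$ times its estimated gap. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$\mathrm{Err}_{m+1}(\pi)\le e_m\sqrt{K+\Gamma_m\widehat{\mathrm{Reg}}_m(\pi)}\le\frac K{\Gamma_m}+3\Gamma_me_m^2+\frac18\widehat{\mathrm{Reg}}_m(\pi).$$

The last two displays prove the second claim. □

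**Lemma 3** (Regret along any volatility path). *Under Assumption 1 and rule IG, there is a random variable $N_0$ with $\mathbb P(N_0>z)\le C/z^2$ such that, for all $\kappa$, $\chi$ and $T$,*

$$R(T)\le C\Big(N+N_0+\frac\chi\kappa K\sqrt{dT\log(KT)}\Big).$$

*Proof.* Assume $N<\infty$. Let $N_1$ be the length of the last epoch in which $\mathcal E_m$ fails, or zero if there is none. Then $\mathbb P(N_1>z)\le2/z^2$.

For $A\ge1$, let $m_A$ be the least index such that every epoch $m\ge m_A$ is clustered, satisfies $\mathcal E_m$, and has $n_m\ge\max\{\chi,AL_m/\kappa^2\}$. Either $m_A=1$ or epoch $m_A-1$ violates one of these conditions. Since $z/\log(2Kz)$ increases for $z\ge1$, it follows that

$$\min\{T,2^{m_A}\}\le2\Big(1+N+N_1+\chi+\min\big\{T,\ A\kappa^{-2}\log(2KT)\big\}\Big). \tag{7}$$

Take $A=1$. The inner minimum is at most $\sqrt{T\log(2KT)}/\kappa$. For $m>m_1$, Lemma 1 applies to epochs $m-1$ and $m$, and gives

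$$n_m\Big(\frac K{\Gamma_m}+3\Gamma_me_m^2\Big)\le\frac{C\chi}\kappa K\sqrt{dL_mn_m}=:H_m.$$

By Lemma 2, $n_{m+1}B_{m+1}\le n_mB_m/2+2H_m$. Summing over the epochs $m>m_1$ that start by time $T$, if there are any, yields

$$\sum_m n_m\mathrm{Reg}(\pi_m)\le C\Big(2^{m_1}+\sum_m H_m\Big).$$

Each earlier round costs at most $2$. By (7), the sum $\sum_{t\le T}\mathbb E[r_t\mid\mathcal F_{t-1}]$ therefore satisfies the claimed bound with $N_1$ in place of $N_0$.

Since $0\le r_t\le2$, the process $\exp\big(\sum_{t\le T}(r_t/2-\mathbb E[r_t\mid\mathcal F_{t-1}])\big)$ is a supermartingale. By the maximal inequality,

$$R(T)\le2\sum_{t\le T}\mathbb E[r_t\mid\mathcal F_{t-1}]+N_2\quad\text{for all }T, \tag{8}$$

where $N_2\ge0$ and $\mathbb P(N_2>z)\le e^{-z/2}$. Take $N_0=N_1+N_2$. □

It remains to show that the labels work.

**Lemma 4** (Epochs are clustered). *Under Assumptions 1–3 and either sampling rule, there are $\kappa$ and $\chi$, and for every $\phi>0$ a number $z_\phi$, such that $\mathbb P(N>z_\phi)\le\phi$. Apart from the dependence of $z_\phi$ on $\phi$, they depend only on $f_-$, $f_+$ and the volatility model.*

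*Proof.* In this proof, constants may depend on $f_-$, $f_+$ and the volatility model. We write $Z_m=o(1)$ if $\sup_{m'\ge m}|Z_{m'}|\to0$ in probability, uniformly in all other features of the problem. It suffices to show that $c-o(1)\le G_{i,x}(u)/u\le C+o(1)$, uniformly in $i$, $x$ and $0<|u|\le3$.

Fix an epoch of length $n$. Put $\lambda_t=1/\sigma_t$ and $D(z)=\overline{w_t\mathbb 1\{\lambda_t>z\}}$. Since the weights sum to zero,

$$\frac{G_{i,x}(u)}u=\int_0^\infty f_{i,x}(uz)D(z)\,dz.$$

Thus, whenever $D\ge D^0-D^1$ with $D^0,D^1\ge0$,

$$\int f_-(3z)D^0(z)\,dz-f_+\int D^1\ \le\ \frac{G_{i,x}(u)}u\ \le\ f_+\int|D|\ \le\ f_+\overline{\lambda_t}. \tag{9}$$

The right side is at most $C+o(1)$ in all three cases. We need to bound the left side.

Let $g_c(v)$ and $g_s(v)$ be the probabilities of $|y|\le2$ and $|y|>5$ in a round played with $\pi_m$ at volatility $1/v$. For example, $g_c(v)$ is an average of terms $F_{i,x}((2-\mu)v)-F_{i,x}(-(2+\mu)v)$ with $|\mu|\le1$. Assumption 2 gives

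$$4f_-(3v)\le g_c'(v)\le4f_+,\qquad 0\le-g_s'(v)\le10f_+,\qquad g_s(v)\ge f_-(6v+1).$$

Hence $g=\bar sg_c-\bar cg_s$ satisfies $4\bar sf_-(3v)\le g'(v)\le10f_+$ and $\int_0^\infty g'\le1$.

Call a random variable $Z$ *negligible* if $\mathbb E\exp(nZ^2/C)\le2$. Such a variable is $o(1)$, and $|Z|\le C\sqrt{(\log n)/n}$ except with probability $n^{-2}$. The property is preserved by finite sums and bounded factors. By Jensen's inequality, it is also preserved by integrating absolute values over a bounded interval.

Let $k_t$ be bounded and $\mathcal F_{t-2}$-measurable. Apart from the first round of the epoch, the terms $(c_t-g_c(\lambda_{t-1}))k_t$ are bounded martingale differences, and likewise for $s_t$. Their averages are negligible by Azuma–Hoeffding. Write $\mathrm{Cov}_m$ for the empirical covariance over the epoch. As $\overline{w_tk_t}=\mathrm{Cov}_m(w_t,k_t)$, we obtain

$$\overline{w_tk_t}=\mathrm{Cov}_m\big(g(\lambda_{t-1}),k_t\big)+\text{negligible},\qquad \bar s\ge\overline{f_-(6\lambda_{t-1}+1)}-\text{negligible}. \tag{10}$$

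In particular, $\bar s\ge c-o(1)$ in all three cases. If $k_t$ is a nondecreasing function of $\lambda_{t-1}$, the covariance in (10) is nonnegative by Chebyshev's association inequality.

*Case (a).* Here $\lambda_t\le\Lambda=\omega^{-1/2}$ for $t\ge2$. Let $\ell_{r,t}=(\omega+\alpha_1r^2+\alpha_2/\lambda_{t-1}^2)^{-1/2}$. If round $t$ is calm, then $|\epsilon_{t-1}|\le3$, so $\lambda_t\ge\ell_{3,t}$. If it is stormy, then $|\epsilon_{t-1}|\ge4$, so $\lambda_t\le\ell_{4,t}$. Therefore

$$D(z)\ge\bar s\ \overline{c_t\mathbb 1\{\ell_{4,t}\le z<\ell_{3,t}\}}+\overline{w_t\mathbb 1\{\ell_{4,t}>z\}}.$$

Take the first term as $D^0(z)$. Both terms vanish for $z\ge\Lambda$. By (10), the second is at least $-D^1(z)$, where $\int D^1$ is negligible. Also,

$$\int D^0=\bar s\ \overline{g_c(\lambda_{t-1})(\ell_{3,t}-\ell_{4,t})}+\text{negligible}.$$

Since $g_c(v)\ge4vf_-(3v)$, each summand is bounded away from zero when $\sigma_{t-1}\le C$. So it suffices to show that this holds in half of the rounds.

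Let $Y_t=\sigma_t^\zeta$. The recursion gives $\mathbb E[Y_t^2\mid\mathcal F_{t-2}]\le\omega^\zeta+\vartheta^2Y_{t-1}^2$. Hence $\sup_t\mathbb EY_t^2\le C$ and $\mathbb E[Y_t\mid\mathcal F_{t-2}]\le\omega^{\zeta/2}+\vartheta Y_{t-1}$. Averaging over the epoch gives

$$(1-\vartheta)\,\overline{Y_{t-1}}\le\omega^{\zeta/2}+\overline{Y_t-\mathbb E[Y_t\mid\mathcal F_{t-2}]}+Y_{n-1}/n.$$

The last two terms have second moment at most $C/n$, which is summable over epochs, so they are $o(1)$. Markov's inequality over the rounds of the epoch finishes this case.

*Case (b).* Let $H(v,z)=\mathrm{Cov}(\mathbb 1\{\lambda_1>v\},\mathbb 1\{\lambda_2>z\})$, and let $\hat H$ be its empirical version for the pairs $(\lambda_{t-1},\lambda_t)$ of the epoch. The function $H$ is nonnegative by (3). It is right-continuous and not identically zero. Take $D^0(z)=\int g'(v)H(v,z)\,dv$. Then

$$\int f_-(3z)D^0(z)\,dz\ge4\bar s\iint f_-(3v)f_-(3z)H(v,z)\,dv\,dz, \tag{11}$$

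and the double integral is positive.

The volatility path is $\mathcal F_0$-measurable, so (10) applies with $k_t=\mathbb 1\{\lambda_t>z\}$. It gives $D(z)=\int g'(v)\hat H(v,z)\,dv+\text{negligible}$. Moreover $|D(z)|\le\overline{\mathbb 1\{\lambda_t>z\}}$ and $D^0(z)\le\mathbb P(\lambda_1>z)$. For every fixed $\Lambda$, therefore,

$$\int|D-D^0|\le\Lambda\sup|\hat H-H|+\text{negligible}+\overline{(\lambda_t-\Lambda)^+}+\mathbb E(\lambda_1-\Lambda)^+. \tag{12}$$

Apply the ergodic theorem and the Glivenko–Cantelli theorem for ergodic sequences, and then let $\Lambda\to\infty$. This shows that $\int|D-D^0|=o(1)$. Use (9) with $D^1=|D-D^0|$.

*Case (c).* Let $\Lambda$ bound $\lambda_t$. Take $D^0(z)=\mathrm{Cov}_m(g(\lambda_{t-1}),\mathbb 1\{\lambda_{t-1}>z\})$, which is nonnegative and vanishes for $z\ge\Lambda$. By (10),

$$\int|D-D^0|\le\overline{|\lambda_t-\lambda_{t-1}|}+\text{negligible}=o(1).$$

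Finally, $\int D^0=\mathrm{Cov}_m(g(\lambda_{t-1}),\lambda_{t-1})\ge4\bar sf_-(3\Lambda)\,\mathrm{Var}_m(\lambda_{t-1})\ge c-o(1)$. □

*Proof of Theorem 3.* Take $\kappa$ and $\chi$ from Lemma 4. With probability at least $1-\phi$, both $N\le z_{\phi/2}$ and $N_0\le C/\sqrt\phi$. Apply Lemma 3. □

We now add the conditions under which Kang and Kim [2023] obtain the rate $T^{\frac{1-\delta}{1+\delta}}$. They come from Bastani and Bayati [2020].

**Assumption 4** (Arm optimality). *There are $h,p,\gamma>0$ and a partition $[K]=K_{opt}\cup K_{sub}$ with the following properties. Every arm in $K_{sub}$ is worse than the best arm by more than $h$ at every context. For $i\in K_{opt}$, let $U_i$ be the set of contexts where $i$ beats all other arms by more than $h$. Then $\mathbb P(X\in U_i)\ge p$ and $\mathbb E[XX^T\mid X\in U_i]\succeq\gamma I$.*

**Assumption 5** (Margin). *$\mathbb P(0<|X^T(\beta_i-\beta_j)|\le z)\le C_0z$ for all $i\ne j$ and $z>0$.*

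**Theorem 4.** *Suppose Assumptions 1, 4 and 5 hold, and run Algorithm 1 with rule FS. There is a random variable $N_0$ with $\mathbb P(N_0>z)\le C/z^2$ such that, for all $\kappa$, $\chi$ and $T$,*

$$R(T)\le C_2\big(N+N_0+\kappa^{-2}\log^3T\big),$$

*where $C_2$ depends only on $d,K,h,p,\gamma,C_0$ and $\chi$. If Assumptions 2 and 3 also hold, then $R(T)=O(\log^3T)$ almost surely.*

*Proof.* Constants here may depend on the listed quantities. Assumption 4 gives $\mathbb E[XX^T]\succeq p\gamma I$, so $\Sigma_{i,m}\succeq(q_mp\gamma/K)I$. Let $A\ge3$, and take $m_A$ from the proof of Lemma 3. For $m>m_A$ we have $L_m\ge\log A$, and Lemma 1 gives

$$\|\hat\beta_{i,m}-\beta_i\|_2^2\le\frac{CL_m}{\kappa^2n_mq_m}\le C\max\Big\{\frac{L_m}{\kappa^2n_m},\frac1{L_m}\Big\}\le\frac C{\log A}.$$

Choose $A$ so that the right side is at most $h^2/4$. From epoch $m_A+2$ on, the greedy arm is then within $h$ of the best arm. It belongs to $K_{opt}$, and it equals $i$ on $U_i$.

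For these epochs and $i\in K_{opt}$, we get $\Sigma_{i,m}\succeq(p\gamma/K)I$. Lemma 1 then gives

$$\|\hat\beta_{i,m}-\beta_i\|_2\le\Delta_m:=C\sqrt{L_m/(\kappa^2n_m)}.$$

In epoch $m+1$ the greedy arm loses at most $2\Delta_m$. By Assumption 5, its loss is positive with probability at most $2K^2C_0\Delta_m$. Hence

$$n_{m+1}\mathrm{Reg}(\pi_{m+1})\le n_{m+1}\big(2q_{m+1}+4K^2C_0\Delta_m^2\big)\le CL_{m+1}^2/\kappa^2.$$

Sum over the $O(\log T)$ epochs, bound the earlier rounds by (7), and apply (8). The last claim follows from Lemma 4. □

The constant $C_2$ is large, because rule FS is not told the problem parameters and has to wait until $L_m$ exceeds a function of them.

## 6 LOWER BOUNDS

We now determine how the regret depends on the strength of clustering. Let $\mathcal V(\rho)$ be the class of stationary, $\mathcal F_0$-measurable volatility processes that take values in $[1/2,2]$, are 1-dependent, satisfy (3), and have $\mathrm{Cov}(\sigma_1,\sigma_2)=\rho$. We first record what Algorithm 1 achieves on this class without knowing $\rho$.

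**Theorem 5.** *Suppose Assumptions 1 and 2 hold and the volatility is in $\mathcal V(\rho)$, with $\rho>0$. With rule IG,*

$$\mathbb ER(T)\le\frac C\rho K\sqrt{dT\log(KT)},$$

*where $C$ depends only on $f_-$ and $f_+$. With rule FS and Assumptions 4 and 5, $\mathbb ER(T)\le C'\rho^{-2}\log^3T$, where $C'$ depends only on $f_-,f_+,d,K,h,p,\gamma$ and $C_0$.*

*Proof.* Follow case (b) of Lemma 4, with constants depending only on $f_-$ and $f_+$. The function $H$ vanishes outside $[1/2,2]^2$. Hoeffding's covariance identity gives $\rho=\iint H(v,z)v^{-2}z^{-2}\,dv\,dz$, so $\rho/16\le\iint H\le16\rho$.

The pairs $(\lambda_{t-1},\lambda_t)$ are i.i.d. within each residue class of $t$ modulo 3. The Vapnik–Chervonenkis inequality thus gives $\sup|\hat H-H|\le C\sqrt{(\log n)/n}$ except with probability $n^{-2}$. Use (9)–(12) with $\Lambda=2$, together with $g'\le10f_+$. Except with probability $Cn^{-2}$,

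$$c\rho-C\sqrt{(\log n)/n}\le G_{i,x}(u)/u\le C\rho+C\sqrt{(\log n)/n}.$$

So we may take $\kappa=c\rho$ and $\chi=C$, and then $\mathbb EN\le C\rho^{-2}\log(2/\rho)$. It follows that $\min\{T,\mathbb EN\}\le C\min\{T,\rho^{-2}\log T\}$. Take expectations in Lemma 3 and Theorem 4, and use $R(T)\le2T$. □

**Theorem 6.** *Let $K=2$, $\delta\in(0,1]$ and $0\le\rho\le1/64$. Consider the instances with volatility in $\mathcal V(\rho)$ that satisfy Assumption 1, Assumption 2 with fixed universal $f_-$ and $f_+$, and $\mathbb E[|\epsilon_t|^{1+\delta}\mid\mathcal F_{t-1},X_t,a(t)]\le16$. For every algorithm and every $T$, the following hold, with $1/0=\infty$.*

*(i) For every $d$, some instance has*

$$\mathbb ER(T)\ge c\min\Big\{\frac{\sqrt{dT}}\rho,\ \ d^{\frac\delta{1+\delta}}T^{\frac1{1+\delta}},\ \ \frac T{\sqrt d}\Big\}.$$

*(ii) Some instance with $d=2$, satisfying Assumptions 4 and 5 with universal constants, has*

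$$\mathbb ER(T)\ge c\min\Big\{\rho^{-2},\ T^{\frac{1-\delta}{1+\delta}}\Big\}.$$

If $\delta<1$ and $\rho>0$, the first term of each minimum is the smallest for all large $T$. Both bounds of Theorem 5 are then optimal up to logarithms. At $\rho=0$ the heavy-tailed rates return, so Assumption 2 alone does not explain the improvement. Part (ii) at $\rho=0$ also shows that the exponent in Theorem 4 of Kang and Kim [2023] cannot be improved under their assumptions.

The proof shifts a mean by $u$, shifts the bulk of the innovation by $-u$, and restores its zero mean with a rare outlier, as in Bubeck et al. [2013]. At volatility $1\pm\alpha$, the two shifts cancel only up to $\alpha u$. The next lemma shows that this remainder acts like a shift of order $\alpha^2u$ when the volatility is hidden. Write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 5.** *For $k\le4$, $0\le\alpha\le1/4$ and $u\in[-1,1]^k$, let*

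$$P_u=\frac12\sum_{\xi=\pm1}\mathcal N\big(-\alpha\xi u,\ (1+\alpha\xi)^2I_k\big).$$

*Then $\mathsf h^2(P_u,P_{u'})\le C\alpha^4\|u-u'\|_2^2$.*

*Proof.* Let $\varphi_\xi$ be the density of component $\xi$. Direct calculation gives

$$\nabla_u\log\varphi_\xi(y)=-\frac{\alpha\xi(y+\alpha\xi u)}{(1+\alpha\xi)^2}=-\alpha\xi y+O\big(\alpha^2(1+\|y\|_2)\big),$$

$$\big|\mathbb E[\xi\mid y]\big|=\Big|\tanh\Big(\frac12\log\frac{\varphi_1(y)}{\varphi_{-1}(y)}\Big)\Big|\le C\alpha(1+\|y\|_2)^2.$$

The score of the mixture is $\mathbb E[\nabla_u\log\varphi_\xi(y)\mid y]$, so its norm is at most $C\alpha^2(1+\|y\|_2)^3$. The Fisher information in any unit direction is therefore at most $C\alpha^4$. Integrating the derivative of the square root of the density along the segment from $u$ to $u'$ proves the claim. □

*Proof of Theorem 6.* *Volatility.* Let $\alpha=2\sqrt\rho$, and let $(A_t,\xi_t')$ be i.i.d. uniform on $\{0,1\}\times\{-1,1\}$. Call rounds $t-1$ and $t$ *linked* if $(A_{t-1},A_t)=(1,0)$. Set $\xi_t=\xi_{t-1}'$ in that case and $\xi_t=\xi_t'$ otherwise. Put $\sigma_t=1+\alpha\xi_t$.

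Links cannot overlap. They split time into blocks of length one or two, and each block carries an independent sign. The process is stationary and 1-dependent, satisfies (3), and has autocovariance $\alpha^2/4=\rho$.

*Rewards.* Let $0<\Delta\le1/8$ and $\varepsilon=\Delta^{(1+\delta)/\delta}$. Arm 2 has $\beta_2=0$ and standard normal innovations. Arm 1 has mean $\mu_0(x)+u(x)$, where $\mu_0$ is known and $|u(x)|\le\Delta$. Its innovation is

$$\eta=Z-u(x)+O\,u(x)/\varepsilon,$$

where $Z$ is standard normal and $O$ is an independent Bernoulli($\varepsilon$) outlier indicator.

This innovation has mean zero. Each of its three terms has $L^{1+\delta}$ norm at most $1$, and $\sigma_t\le5/4$, so the moment bound holds. Assumption 2 holds with $f_+=1$ and $f_-(z)=e^{-(z+1)^2/2}/6$. When $O=0$, the reward minus $\mu_0(x)$ equals $(1+\alpha\xi_t)Z-\alpha\xi_tu(x)$.

*Indistinguishability.* We give the agent more information. After each round it sees the rewards of both arms, drawn with independent innovations, together with the outlier indicators and links so far. Consider two instances whose functions $u$ differ on a set of contexts of probability $P$. Call a round *affected* if its context lies in this set.

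The contexts, links and outlier indicators have the same law in both instances. Given them, the blocks are independent. A block with no affected round contributes nothing to $\mathsf h^2$. A block with an affected round and an outlier contributes at most $2$. Every other block is covered by Lemma 5. Since $\mathsf h^2$ is subadditive over products, the laws of the data up to any time $t\le T$ satisfy

$$\mathsf h^2\le TP\big(C\rho^2\Delta^2+4\Delta^{(1+\delta)/\delta}\big).$$

Suppose that

$$\Delta\le c\min\big\{\rho^{-1}(TP)^{-1/2},\ (TP)^{-\delta/(1+\delta)}\big\} \tag{13}$$

for a small universal $c$. Then the total variation distance is at most $1/2$. Any decision between the two instances is therefore wrong with average probability at least $1/4$. The current context is independent of the past data and does not help.

*Part (i).* Let $X$ be uniform on the standard basis of $\mathbb R^d$. Let $\mu_0=0$, and draw $\beta_1$ uniformly from $\{-\Delta,\Delta\}^d$. Take the largest $\Delta\le1/(8\sqrt d)$ that satisfies (13) with $P=1/d$. Pair the instances that differ only in the coordinate of the current context. In every round, the agent then pulls the wrong arm with probability at least $1/4$. The average regret is at least $T\Delta/4$.

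*Part (ii).* Let $X=(1,U)^T/\sqrt2$, with $U$ uniform on $[-1,1]$. Let $\beta_1=(\pm\Delta,1/2)^T$, so that $u=\pm\Delta/\sqrt2$. Assumptions 4 and 5 hold with $h=1/12$, $p=1/4$, $C_0=3$ and a universal $\gamma$. Take the largest $\Delta\le1/8$ that satisfies (13) with $P=1$. The event $|U|\le\Delta$ has probability $\Delta$. On it, the two instances have different optimal arms, and both gaps are at least $\Delta/3$. The average regret is at least $T\Delta^2/12$. □

## 7 CONCLUSION

When volatility clusters, the mean reward is the point at which the reward distributions of calm and stormy periods cross. Estimating this point with a signed Huber loss gives $\tilde O(K\sqrt{dT})$ regret, and polylogarithmic regret under a margin condition, with no moment bound and no tuning. The lower bounds show that clustering is the source of the improvement and determine how the regret depends on its strength.

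These results do not apply to arbitrary martingale errors. They use the product form (1), in which the volatility is common to the arms and does not move the mean, and they require positive innovation densities. Independent volatilities for different arms, innovations with one-sided support, and the optimal dependence on $K$ are not treated here. We have not evaluated the algorithm empirically.
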